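\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\BX}{\operatorname{Box}}

\title{On the Smallest Reduced Flow Networks for Euclidean\\
Kantorovich--Wasserstein Distances between Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
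The Kantorovich--Wasserstein distance of order one between histograms with $n$ bins, with Euclidean ground distance, can be approximated by a minimum cost flow on a sparse graph whose nodes are the bins. We study how small such a graph can be when no auxiliary nodes are allowed and the relative error must be at most $\eps$ for every pair of histograms.
For the grid of side $N$ in any fixed dimension $d\ge2$, we prove that the least number of edges is $\Theta(n\rho^d)$ and the least total length is $\Theta(n\rho^{d+1})$, where $\rho=\min\{N,\eps^{-(d-1)/(2d)}\}$. One translation invariant graph attains both bounds. On large planar grids this gives $\Theta(n\eps^{-1/2})$ edges, against $\Theta(n\eps^{-1})$ for the networks of Bassetti, Gualandi and Veneroni, and length $\Theta(n\eps^{-3/4})$, which closes a gap left open by T\'oth.
We then remove the lattice structure. Partition a cube into bins of bounded diameter and of volume bounded below, and represent each bin by an arbitrary point of it. For every such point set: (i) both lower bounds remain true; (ii) the upper bound on the number of edges remains true in the plane, and holds up to a factor $\log^{(d+1)/2}(1/\eps)$ when $d\ge3$.
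\end{abstract}

\section{Introduction}

Comparing two histograms with $n$ bins in the Kantorovich metric amounts to solving a transportation problem with $n^2$ variables. For images and volumetric data, even storing these variables is a difficulty. Since the ground cost is a distance, mass may be routed through intermediate bins, and one can try to replace the complete graph by a sparse one. For the $1$-norm on a grid, the edges between nearest neighbours suffice \cite{LO}.

Bassetti, Gualandi and Veneroni \cite{BGV} studied this reduction for the Euclidean ground distance on the planar grid. Their exact network still contains a positive fraction of all pairs. Their approximate network $G_L$ joins two bins when the difference is a primitive vector with coordinates at most $L$ in absolute value, and they used Farey sequences to show that its worst-case relative error is asymptotic to $1/(8L^2)$. On a large grid, error $\eps$ thus costs $\Theta(n/\eps)$ edges. Their error bound applies to every graph on the bins, which leads to the question considered here: \emph{how small can a graph with error $\eps$ be?}

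We answer this question for the grid of side $N$ in every fixed dimension $d\ge2$, up to constant factors. The answer is expressed by the length
\begin{equation}\label{eq:rho}
 \rho:=\min\bigl\{N,\ \eps^{-\frac{d-1}{2d}}\bigr\}.
\end{equation}
The least number of edges is of order $n\rho^d$, and the least total length is of order $n\rho^{d+1}$. In particular, on a planar grid, $O(L^2)$ edges per bin can give error $O(L^{-4})$ instead of $O(L^{-2})$.

The exponent in the number of edges turns out not to depend on arithmetic. We allow any partition of a cube into bins of bounded diameter and of volume bounded below, with an arbitrary representative point in each bin. This includes square bins represented by the centroids of their data, and the Voronoi cells of a separated net. For \emph{every} such point set the least number of edges is of order $n\rho^d$ in the plane, and of this order up to a power of $\log(1/\eps)$ in higher dimension.

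\paragraph{Related Works}
A graph with worst-case error $\eps$ is a Euclidean spanner of stretch $1/(1-\eps)$. Every set of $n$ points in $\RE^d$ has such a spanner with $O(n\eps^{-(d-1)})$ edges, and Le and Solomon \cite{LS} proved that some sets need that many. They also showed that auxiliary (Steiner) points reduce the bound to $n\eps^{-(d-1)/2}$, up to logarithmic factors; see Bhore and T\'oth \cite{BT} for the matching lower bound. Our results show that evenly spread sets achieve the same exponent without any auxiliary point, and that none of them achieves a smaller one in this way.

The closest work is that of T\'oth \cite{Toth}. For a large planar grid with $n$ points, he proved that the minimum total length of a $(1+\eps)$-spanner lies between $\Omega(n\eps^{-3/4})$ and $O(n\eps^{-1}\log(1/\eps))$. His upper bound also uses Farey sequences. He left the gap as an open problem and noted that multidimensional Farey sequences are poorly understood. Corollary~\ref{cor:grid} shows that his lower bound is sharp and determines the order in all dimensions.

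A different problem is to assign artificial costs to a graph of bounded degree so that \emph{large} distances become nearly Euclidean \cite{BI,Cai}. Such graphs do not control the relative error at short distances. For near-linear time approximation schemes for geometric transportation, we refer to \cite{FL} and its references.

Our grid construction relies on a transference theorem from the geometry of numbers \cite{Ban}. For general bins we use a second moment estimate for the number of points near a line. Estimates of this kind go back to Roth's work on Heilbronn's triangle problem \cite{Roth} and underlie the high--low method \cite{GSW,CPZ}. In particular, Lemma~\ref{lem:crowded} is a form of the incidence bounds for well-spaced configurations in \cite{GSW,Brad}. We give a direct proof, because we cannot afford to lose more than a constant factor.

\paragraph{Outline}
Section~\ref{sec:back} fixes the notation and reduces the upper bounds to one length scale at a time. Section~\ref{sec:grid} treats the grid. Section~\ref{sec:gen} treats general bins and contains the lower bound. Section~\ref{sec:concl} lists what remains open.

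\section{Background}\label{sec:back}

Throughout, $d\ge2$ is fixed, $k:=d-1$, and $0<\eps\le1/2$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed Euclidean ball. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. All constants depend only on $d$ and on the parameter $\kappa$ introduced below.

\subsection{Histograms and the Kantorovich distance}
Let $\Omega=[0,N)^d$ with $N\ge1$, and let $\kappa\ge1$. A finite set $X\subset\Omega$ is \emph{$\kappa$-regular} if $\Omega$ has a partition into Borel sets $(Q_x)_{x\in X}$, called bins, such that
\[
 x\in Q_x,\qquad \operatorname{diam}Q_x\le\kappa,\qquad \vol Q_x\ge1/\kappa .
\]
Comparing volumes, we see that $n:=\#X\asymp N^d$ and that a ball of radius $r$ contains $O(1+r^d)$ points of $X$. For integer $N$, the grid $\CL_N:=\{0,\dots,N-1\}^d$ is $\sqrt d$-regular.

A histogram is a probability vector on $X$. The Kantorovich--Wasserstein distance of order one is
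\[
 \CW(\mu,\nu):=\min_\pi\sum_{x,y\in X}|x-y|\,\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

\subsection{Reduced networks and their error}
A \emph{reduced network} is a connected graph $G$ with vertex set $X$. An edge $xy$ can carry any amount of flow in either direction, at unit cost $|x-y|$. Let $F_G(\mu-\nu)$ be the minimum cost of a flow with net supply $\mu-\nu$, let $c_G$ be the shortest path distance, and put
\[
 \Gamma_G:=\max_{x\ne y}\Bigl(1-\frac{|x-y|}{c_G(x,y)}\Bigr).
\]
It is proved in \cite{BGV} that
\[
 (1-\Gamma_G)F_G(\mu-\nu)\le\CW(\mu,\nu)\le F_G(\mu-\nu).
\]
The first inequality is an equality for a suitable pair of Dirac masses. Hence $\Gamma_G$ is exactly the worst-case relative error of $G$. We denote by $\Size_\eps(X)$ the least number of edges, and by $\Len_\eps(X)$ the least total edge length, of a reduced network with $\Gamma_G\le\eps$.

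\subsection{Splitting long edges: main ideas}
An admissible path between two points at distance $\ell$ stays in a tube of width about $\ell\sqrt\eps$. This tube has volume about $\ell^d\eps^{k/2}$, which equals one at the length $\eps^{-k/(2d)}$ appearing in \eqref{eq:rho}. One therefore expects that most shorter pairs need their own edge, while most longer pairs can be split at an intermediate point. The difficulty comes from the long tubes that are empty in the middle, such as those between two rows of a lattice. We count these tubes, and we show that the pairs in one of them can share a few long edges.

The price of a split is given by the following inequality. If $v\ne0$, $0<\alpha<1$ and $a=\alpha v+h$, then
\begin{equation}\label{eq:excess}
 |a|+|v-a|\le|v|+\frac{|h|^2}{2\alpha(1-\alpha)|v|}.
\end{equation}
To see this, apply $\sqrt{A^2+B}\le A+B/(2A)$ to the two terms, with $A=\alpha|v|$ and $A=(1-\alpha)|v|$. The terms linear in $h$ cancel, so $h$ need not be orthogonal to $v$.

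An \emph{$\ell$-pair} is an ordered pair $(x,y)\in X^2$ with $\ell\le|x-y|<2\ell$. A set of edges \emph{serves} $(x,y)$ \emph{with loss} $\eta$ if there is a chain $x=z_0,\dots,z_r=y$ in $X$, of total length at most $(1+\eta)|x-y|$, in which each link either is one of the edges or has length at most $0.9|x-y|$.

\begin{lemma}\label{lem:scales}
Let $\ell_i=2^i\ell_0$. Suppose that $G$ joins all pairs at distance less than $\ell_0$ and that, for each $i\ge0$, it serves all $\ell_i$-pairs with loss $\eta_i$. Then $G$ is connected and $\Gamma_G\le7\sum_i\eta_i$.
\end{lemma}

\begin{proof}
The ratio $c_G(x,y)/|x-y|$ of an $\ell_i$-pair is at most $1+\eta_i$, or at most $1+\eta_i$ times the ratio of some pair at distance at most $0.9|x-y|$. Iterate this statement. Since $0.9^7<1/2$, each index $i$ occurs at most seven times. Hence every ratio is at most $\exp(7\sum_i\eta_i)$, and we conclude from $1-e^{-t}\le t$.
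\end{proof}

\section{Smallest reduced networks on the grid}\label{sec:grid}

\subsection{Optimal stencils}\label{ssec:stencil}
A \emph{stencil} is a finite set $S=-S\subset\Z^d\setminus\{0\}$. It induces the graph $G_S$ on $\CL_N$ in which $x$ and $y$ are adjacent when $y-x\in S$.

\begin{theorem}\label{thm:stencil}
For every $d\ge2$ and $0<\eps\le1/2$ there is a stencil $S$ such that $\Gamma_{G_S}\le\eps$ on every grid $\CL_N$, $N\ge2$, and
\[
 \#S\lesssim\eps^{-\frac{d-1}{2}},\qquad \sum_{s\in S}|s|\lesssim\eps^{-\frac{d^2-1}{2d}}.
\]
\end{theorem}

No reduced network, translation invariant or not, improves on this by more than a constant factor when the grid is large.

\begin{corollary}\label{cor:grid}
For every $d\ge2$, $N\ge2$ and $0<\eps\le1/2$,
\[
 \Size_\eps(\CL_N)\asymp n\rho^d,\qquad \Len_\eps(\CL_N)\asymp n\rho^{d+1},
\]
and one graph induced by a stencil attains both bounds.
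\end{corollary}

\begin{proof}
For the upper bounds use the complete graph if $\rho=N$, and Theorem~\ref{thm:stencil} otherwise. The lower bounds are trivial for $N<4\sqrt d$, and follow from Theorem~\ref{thm:lower} below for the other values of $N$.
\end{proof}

\subsection{Proofs of Subsection~\ref{ssec:stencil}}
We use three facts about lattices. Recall that a sublattice of $\Z^d$ is primitive if it contains all integer points of its linear span.
\begin{itemize}
\item[(L1)] For a lattice of rank at most $d$ and any Euclidean norm on its span, the covering radius times the dual norm of a shortest nonzero dual vector is at most $d$ \cite{Ban}.
\item[(L2)] If $\Lambda\subset\Z^d$ is primitive, then $\Z^d\cap\Lambda^\perp$ has the same covolume as $\Lambda$, and its dual lattice is the orthogonal projection of $\Z^d$ onto $\Lambda^\perp$.
\item[(L3)] If $\Lambda\subset\Z^d$ has rank $r\ge1$ and covolume $D\lesssim R$, then a ball of radius $R$ contains $O(R^r/D)$ points of any translate of $\Lambda$.
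\end{itemize}
Fact (L2) is standard. For (L3), all successive minima of $\Lambda$ are at least one, so by Minkowski's second theorem \cite{Cas} they are all $O(D)$. The Voronoi cells of $\Lambda$ then have diameter $O(R)$, and we compare volumes.

We first work at a single scale. Fix $\ell\ge8d$ and $0<\delta\le1$, put
\begin{equation}\label{eq:wV}
 w:=\delta\ell,\qquad V:=\ell w^k=\ell^d\delta^k,
\end{equation}
and assume that $V\ge1$. Let $\BX(v)$ be the axis-parallel box with opposite corners $0$ and $v$. A set $S\subset\Z^d$ \emph{reduces} $v\in\Z^d$ if $v\in S$, or if $v=a+b$ with
\[
 a\in\Z^d\cap\BX(v),\qquad |a|+|b|\le(1+30d\delta^2)|v|,\qquad |a|\le0.9|v|,
\]
and either $b\in S$ or $|b|\le0.9|v|$. The box condition ensures that $x+a\in\CL_N$ whenever $x,x+v\in\CL_N$. It holds automatically if $a$ is an integer point at distance less than one from the segment $[0,v]$.

The vectors that cannot be split near their midpoint will lie in lattice hyperplanes close to the origin. The next lemma deals with one such hyperplane.

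\begin{lemma}\label{lem:layer}
Assume $w<1/4$. Let $\xi\in\Z^d$ be primitive with $|\xi|\le4d/w$, let $j\in\Z$ with $|j|\le4d$, and put $\sigma:=4d/(w|\xi|)\ge1$. There is a set of
\[
 O\bigl(\min\{\ell^k/|\xi|,\ \sigma^d\delta^{2-d}\}\bigr)
\]
vectors of length less than $2\ell$ that reduces every element of
\[
 Y:=\{v\in\Z^d:\ \xi\cdot v=j,\ \ell\le|v|<2\ell\}.
\]
\end{lemma}

\begin{proof}
Let $H=\xi^\perp$ and $\Lambda=\Z^d\cap H$. The covolume of $\Lambda$ is $|\xi|\lesssim1/w\le\ell$, because $\ell w\ge V\ge1$. By (L3), the set $Y$ itself gives the first bound.

For the second bound, denote orthogonal projection onto $H$ by a bar. Every $v\in Y$ satisfies
\begin{equation}\label{eq:tilt}
 |v-\bar v|=|j|/|\xi|\le\sigma w,\qquad |\bar v|\ge|v|-4d\ge\ell/2.
\end{equation}
Associate with $v$ the Euclidean norm on $H$ given by
\[
 \|\alpha\bar v+h\|_v^2:=\sigma^4\alpha^2+\sigma^2|h|^2/w^2\qquad(h\in H,\ h\perp\bar v).
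\]
Call $v$ \emph{ordinary} if the covering radius of $\Lambda$ in this norm is at most $1/10$, and \emph{exceptional} otherwise.

\smallskip\noindent\emph{Ordinary vectors.}
Partition them into $O\bigl((\sigma/\delta)^{d-2}\sigma^2\bigr)$ classes so that, within a class, the unit vectors $\bar v/|\bar v|$ differ by at most $\delta/\sigma$ and the lengths $|\bar v|$ differ by at most $\ell/(100\sigma^2)$. We show that one vector reduces a whole class.

Fix $u$ in the class. Approximating $\bar u/(4\sigma^2)$ in the norm $\|\cdot\|_u$, we find $a_0=\alpha\bar u+h\in\Lambda$ with
\[
 0.15\le\sigma^2\alpha\le0.35,\qquad |h|\le w/(10\sigma).
\]
Select $b:=u-a_0$. If $v$ is in the class, then $\bar u=\tau\bar v+h_1$, where $\tau=|\bar u|/|\bar v|$ satisfies $|\tau-1|\le1/(50\sigma^2)$ and $|h_1|\le2w/\sigma$. Since $v-u=\bar v-\bar u$,
\[
 a:=v-b=\alpha'\bar v-(1-\alpha)h_1+h,\qquad \alpha':=\alpha+(1-\alpha)(1-\tau).
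\]
Here $0.13\le\sigma^2\alpha'\le0.37$. By \eqref{eq:tilt}, $a=\alpha'v+h'$ with $|h'|\le3w/\sigma<1$. Thus $a\in\BX(v)$, which also gives $|b|\le|v|$, and $|a|\le0.9|v|$. Finally, \eqref{eq:excess} yields
\[
 |a|+|b|-|v|\le\frac{9w^2}{2\cdot0.13\cdot0.63\,|v|}\le60\delta^2|v|.
\]

\smallskip\noindent\emph{Exceptional vectors.}
We select all of them, so we have to count them. Let $v$ be exceptional. By (L1) and (L2), a shortest nonzero dual vector of $\Lambda$ has dual norm at most $10d$ and is of the form $\bar\zeta$ with $\zeta\in\Z^d$. Therefore
\[
 |\bar\zeta\cdot\bar v|\lesssim\sigma^2,\qquad
 |\bar\zeta|\lesssim\sigma/w+\sigma^2/\ell\lesssim\sigma/w.
\]
A shortest vector is primitive in its lattice, so $\xi$ and $\zeta$ generate a primitive sublattice of $\Z^d$. Its covolume is $D_\zeta:=|\xi||\bar\zeta|\ge1$. After subtracting a multiple of $\xi$ from $\zeta$, we may assume $|\zeta\cdot\xi|\le|\xi|^2$. Then
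\[
 |\zeta\cdot v|\le|\bar\zeta\cdot\bar v|+|j|\lesssim\sigma^2,
\]
so that, for given $\zeta$, the integer $\zeta\cdot v$ takes $O(\sigma^2)$ values.

If $d=2$, then $\xi,\zeta$ is a basis of $\Z^2$. There are $O(1)$ choices of $\zeta$, and $v$ is determined by $\zeta\cdot v$. This gives $O(\sigma^2)$ exceptional vectors, as required.

If $d\ge3$, then $D_\zeta\lesssim w^{-2}\le\ell$, because $\ell w^2\ge V\ge1$. By (L2) and (L3), each choice of $\zeta$ and $\zeta\cdot v$ leaves $O(\ell^{d-2}/D_\zeta)$ vectors $v$. For $r\ge1$, the admissible $\zeta$ with $|\bar\zeta|\le r$ lie in a cylinder of radius $r$ and length $2|\xi|$, so there are $O(|\xi|r^{d-1})$ of them. We use $D_\zeta\ge1$ when $|\bar\zeta|\le1$, and sum dyadically over the other values of $|\bar\zeta|$, to get
\[
 \sum_\zeta\frac1{D_\zeta}\lesssim|\xi|+(\sigma/w)^{d-2}\lesssim(\sigma/w)^{d-2}.
\]
The number of exceptional vectors is thus $O\bigl(\sigma^2\ell^{d-2}(\sigma/w)^{d-2}\bigr)=O(\sigma^d\delta^{2-d})$.
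\end{proof}

\begin{proposition}\label{prop:gridscale}
Let $\ell\ge8d$, $0<\delta\le1$ and $V\ge1$. There is a set of $O\bigl(\delta^{-k}V^{-1}\log(2V)\bigr)$ vectors of length less than $2\ell$ that reduces all $v\in\Z^d$ with $\ell\le|v|<2\ell$. If $w\ge1/4$, the empty set suffices.
\end{proposition}

\begin{proof}
If $w\ge1/4$, obtain $a$ by rounding down the coordinates of $v/2$. By \eqref{eq:excess}, the increase in length is at most $d/(2|v|)\le8d\delta^2|v|$. Both parts have length at most $0.9|v|$.

Let $w<1/4$. Given $v$, equip $\RE^d$ with the norm $\alpha v+h\mapsto(\alpha^2+|h|^2/w^2)^{1/2}$, where $h\perp v$. If the covering radius of $\Z^d$ is at most $1/4$, there is an integer point $a=\alpha v+h$ with $1/4\le\alpha\le3/4$ and $|h|\le w/4$. Again the empty set reduces $v$.

Otherwise (L1) provides a primitive $\xi\in\Z^d$ of dual norm at most $4d$. Since $w\le|v|$, this dual norm is at least $\max\{|\xi\cdot v|,w|\xi|\}$. Hence $v$ belongs to one of the sets $Y$ of Lemma~\ref{lem:layer}. The union over $\xi$ and $j$ of the sets given by that lemma has size at most a constant times
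\[
 \sum_{0<|\xi|\le\frac1{wV}}\frac{\ell^k}{|\xi|}
 +\sum_{\frac1{wV}<|\xi|\le\frac{4d}w}\frac{\delta^{2-d}}{(w|\xi|)^d}
 \ \lesssim\ \frac1{(\delta V)^k}+\frac{\log(2V)}{w^d\delta^{d-2}}.
\]
To conclude, note that $w^d\delta^{d-2}=V\delta^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stencil}]
For a small constant $c>0$, set
\[
 \delta_0=c\sqrt\eps,\qquad \delta_i=2^{-i/(4k)}\delta_0,\qquad \ell_i=8d\,2^i\delta_0^{-k/d}.
\]
Then $V_i=\ell_i^d\delta_i^k=(8d)^d\,2^{i(d-1/4)}\ge1$. Proposition~\ref{prop:gridscale} gives sets $S_i$, empty for large $i$, with
\[
 \#S_i\lesssim\delta_0^{-k}(1+i)\,2^{-i(d-1/2)}.
\]
Let $S$ consist of all nonzero integer vectors of length less than $\ell_0$ and all nonzero elements of the sets $\pm S_i$. Since $d-1/2>1$, the bound above remains summable after multiplication by $2^i$. Hence $\#S\lesssim\delta_0^{-k}$ and $\sum_{s\in S}|s|\lesssim\ell_0\delta_0^{-k}$, which are the stated estimates.

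On any grid, $G_S$ serves each $\ell_i$-pair $(x,x+v)$ with loss $30d\delta_i^2$, either by an edge or by the chain $x,x+a,x+v$. Lemma~\ref{lem:scales} gives $\Gamma_{G_S}\lesssim c^2\eps$, and we choose $c$ small enough.
\end{proof}

\section{Reduced networks on arbitrary bins: general theory}\label{sec:gen}

\subsection{Bounds for all regular sets}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $N\ge4\kappa$ and $0<\eps\le1/2$. Every $\kappa$-regular set $X\subset[0,N)^d$ satisfies
\[
 \Size_\eps(X)\gtrsim n\rho^d,\qquad \Len_\eps(X)\gtrsim n\rho^{d+1}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Under the same assumptions, $X$ has a reduced network with $\Gamma_G\le\eps$ and
\begin{itemize}
\item[(a)] $O(n\rho^2)$ edges and total length $O\bigl(n\rho^3\log^{7/4}(1/\eps)\bigr)$, if $d=2$;
\item[(b)] $O\bigl(n\rho^d\log^{(d+1)/2}(1/\eps)\bigr)$ edges, if $d\ge3$.
\end{itemize}
In particular, $\Size_\eps(X)\asymp n\min\{n,\eps^{-1/2}\}$ for every such set in the plane.
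\end{theorem}

Both theorems come from one estimate: for most lines, the number of nearby points of $X$ is what volume predicts. The lower bound uses that few tubes contain too many points, and the upper bound uses that few tubes are empty.

\subsection{A second moment estimate for lines}
Write an oriented line as $\lambda=u+\RE\theta$, with $|\theta|=1$ and $u\perp\theta$. We use the measure $d\lambda=du\,d\theta$ on lines, and denote by $Pf(\lambda)$ the integral of $f$ along $\lambda$. For bounded Borel $f$ with compact support, polar coordinates give
\begin{equation}\label{eq:xray}
 \int|Pf|^2d\lambda=\iiint f(z)f(z+t\theta)\,dt\,dz\,d\theta
 =2\iint\frac{f(z)f(z')}{|z-z'|^k}\,dz\,dz'.
\end{equation}
For $0<w\le1$, $x\in X$ and $A\subset X$, define
\[
 f_x:=\frac{\vol Q_x}{\vol B(x,w)}\mathbf 1_{B(x,w)}-\mathbf 1_{Q_x},\qquad f_A:=\sum_{x\in A}f_x.
\]

\begin{lemma}\label{lem:energy}
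For every $A\subset X$ and $0<w\le1$ one has $\int|Pf_A|^2d\lambda\lesssim w^{-k}\,\#A$.
\end{lemma}

\begin{proof}
Each $f_x$ has integral zero, is supported in $B(x,\kappa)$, and has $L^1$ norm $O(1)$. Let $g(z)=|z|^{-k}$ and $I(x,x')=\iint f_x(z)f_{x'}(z')g(z-z')\,dz\,dz'$. Since $\sup(|f_{x'}|*g)\lesssim w^{-k}$, we always have $|I(x,x')|\lesssim w^{-k}$. We use this for the $O(1)$ points $x'$ within distance $4\kappa$ of $x$.

For the other points, the vanishing integrals allow us to replace $g(z-z')$ by
\[
 g(z-z')-g(x-z')-g(z-x')+g(x-x').
\]
Bounding the second derivatives of $g$, we get $|I(x,x')|\lesssim|x-x'|^{-d-1}$. The sum of these bounds over $x'$ is $O(1)$. Now sum over $x\in A$ and apply \eqref{eq:xray}.
\end{proof}

Let $m_A(\lambda)$ be the number of points of $A$ within distance $w/2$ of $\lambda$. The ball around each such point contributes at least a constant times $w^{-k}$ to $Pf_A(\lambda)$. If $\ell\ge1$ and $\operatorname{diam}A\le12\ell$, the bins contribute $O(\ell)$ in absolute value. Hence there is a constant $C_1$ such that
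\begin{equation}\label{eq:count}
 m_A(\lambda)\le C_1w^k\bigl(|Pf_A(\lambda)|+\ell\bigr).
\end{equation}

To pass from lines to pairs, let $\CT(x,y,r)$ be the set of lines that meet both $B(x,r)\cap\Omega$ and $B(y,r)\cap\Omega$. For an $\ell$-pair and $0<r\le1\le\ell$,
\begin{equation}\label{eq:lines}
 \int_{\CT(x,y,r)}d\lambda\gtrsim(r^2/\ell)^k.
\end{equation}
Indeed, each of the two sets contains a ball of radius $cr$. The line through the centres of these balls still meets both after it is shifted by at most $c'r$ and turned by an angle at most $c'r/\ell$.

\subsection{Proof of the lower bound}
Given $\ell\ge1$ and $M>0$, define $w_M$ by $M=2C_1\ell w_M^k$. An $\ell$-pair $(x,y)$ is \emph{$M$-crowded} if at least $M$ points of $X\cap B(x,5\ell)$ lie within distance $w_M/4$ of the line $xy$.

\begin{lemma}\label{lem:crowded}
If $w_M\le1$, the number of $M$-crowded $\ell$-pairs is $O(n\ell^d/M)$.
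\end{lemma}

\begin{proof}
Let $w=w_M$. Tile $\RE^d$ by cubes of diameter $\ell$. Fix a tile with centre $o$, and let $A=X\cap B(o,6\ell)$. Consider a crowded pair $(x,y)$ with $x$ in this tile, and a line $\lambda\in\CT(x,y,w/50)$. Each point $x+t(y-x)$ with $|t|\le5$ is within $11w/50<w/4$ of $\lambda$. Thus $m_A(\lambda)\ge M$, and $x,y$ are among the points counted by $m_A(\lambda)$.

By \eqref{eq:count}, $m_A\le2C_1w^k|Pf_A|$ on the set $\{m_A\ge M\}$. By \eqref{eq:lines} and Lemma~\ref{lem:energy}, the number of pairs under consideration is at most a constant times
\[
 \Bigl(\frac\ell{w^2}\Bigr)^k\int_{\{m_A\ge M\}}m_A^2\,d\lambda
 \lesssim\Bigl(\frac\ell w\Bigr)^k\#A\asymp\frac{\ell^d}M\,\#A.
\]
Sum over the tiles, noting that each point belongs to $O(1)$ sets $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma_G\le\eps$. Since $G$ is connected and $\operatorname{diam}X\ge N-2\kappa\ge1$, it has at least $n-1\ge n/2$ edges and total length at least one. A tour around a spanning tree can be cut into pieces of length at most one, each containing $O(1)$ points of $X$. So the total length is also $\gtrsim n$. We may therefore assume that $\rho$ exceeds a large constant.

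Put $\ell=\rho/4$. For every $x\in X$, the part of $\Omega$ at distance between $1.25\ell$ and $1.75\ell$ from $x$ has volume $\gtrsim\ell^d$. Counting the bins that meet it, we find $\gtrsim n\ell^d$ different $\ell$-pairs.

A vertex $z$ on a shortest path for an $\ell$-pair $(x,y)$ satisfies
\begin{equation}\label{eq:ellipse}
 |x-z|+|z-y|\le c_G(x,y)\le(1+2\eps)|x-y|.
\end{equation}
Hence $z$ is within distance $\beta:=4\ell\sqrt\eps$ of the segment $[x,y]$. By \eqref{eq:rho} we have $\ell\beta^k\lesssim1$, and so $w_M\gtrsim M^{1/k}\beta$. Choose a large constant $M_1$ with $w_{M_1}\ge4\beta$, and then a constant $M_2\ge M_1$ with $w_{M_2}\ge72M_1\beta$. As $\rho$ is large, $w_{M_2}\le1$ and $\ell\ge M_1$; in particular $\beta\le1/4$. By Lemma~\ref{lem:crowded}, if $M_1$ was chosen large enough, at least half of the $\ell$-pairs are neither $M_1$-crowded nor $M_2$-crowded.

For such a pair, a simple shortest path has fewer than $M_1$ vertices. It thus contains an edge of length at least $\ell/M_1$, to which we assign the pair. We claim that each edge receives at most $M_2^2$ pairs.

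Suppose that $(x,y)$ and $(x',y')$ are assigned to the edge $ab$. Take $a',b'\in[x',y']$ within distance $\beta$ of $a,b$. They are within $2\beta$ of the line $xy$, and $|a'-b'|\ge\ell/(2M_1)$. Each of $x',y'$ has the form $a'+t(b'-a')$ with $|t|\le4M_1$. Its distance from the line $xy$ is therefore at most
\[
 2\beta(1+8M_1)\le18M_1\beta\le w_{M_2}/4,
\]
and its distance from $x$ is at most $4\ell+2\beta\le5\ell$. Since $(x,y)$ is not $M_2$-crowded, there are fewer than $M_2$ possibilities for each of $x'$ and $y'$. This proves the claim. Consequently $G$ has $\gtrsim n\rho^d$ edges of length $\gtrsim\rho$.
\end{proof}

\begin{remark}
Changing the costs does not help. Consider any network with node set $X$ and arbitrary nonnegative costs, whose shortest path distance satisfies $(1-\eps)c_G(x,y)\le|x-y|\le c_G(x,y)$ for all $x,y$. Then \eqref{eq:ellipse} still holds, and so do both lower bounds, with edges measured by their Euclidean length.
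\end{remark}

\subsection{Proof of the upper bound}
We again work at one scale, with $w$ and $V$ as in \eqref{eq:wV}.

\begin{proposition}\label{prop:binscale}
Let $\ell\ge100\kappa$, $0<\delta\le1$ and $V\ge1$. All $\ell$-pairs can be served with loss $O(\delta^2)$ by a set of edges of length at most $3\ell$. This set can be taken
\begin{itemize}
\item[(i)] empty, if $w\ge1$;
\item[(ii)] of size $O(n\delta^{-k})$, in every dimension;
\item[(iii)] of size $O(n\delta^{-3/2}/\ell)$, if $d=2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Split the pair at the representative of the bin containing its midpoint. By \eqref{eq:excess}, the loss is $O(\ell^{-2})=O(\delta^2)$. From now on we assume $w<1$.

\smallskip
(ii) Call an $\ell$-pair $(x,y)$ \emph{clear} if no point of $X$ is both within $2w$ of the line $xy$ and within $\ell/4$ of the midpoint. By \eqref{eq:excess}, a pair that is not clear is served with loss $O(\delta^2)$ without any edge. It suffices to count the clear pairs, since we can join each of them directly.

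Tile $\RE^d$ by cubes of diameter $\ell/100$. For a tile with centre $o$, put
\[
 A=X\cap B(o,\ell/5),\qquad A^+=X\cap B(o,2\ell),\qquad Z_o=\{\lambda:\ Pf_A(\lambda)\le-\ell/4\}.
\]
Note that $\sum_o\#A^+\lesssim n$. Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:Z}
 \int_{Z_o}d\lambda\lesssim\ell^{-2}w^{-k}\,\#A.
\end{equation}
We claim that every clear pair $(x,y)$ with midpoint in this tile satisfies
\begin{equation}\label{eq:incl}
 \CT(x,y,w/2)\subset Z_o.
\end{equation}
Indeed, let $\lambda$ pass through points $x',y'\in\Omega$ that are within $w/2$ of $x,y$. The segment $[x',y']$ lies in $\Omega$, and its midpoint is within $\ell/100$ of $o$. Its central portion of length $\ell/4$ lies in $\Omega\cap B(o,\ell/6)$, which is covered by the bins of $A$. On the other hand, every $z\in A$ is within $\ell/4$ of the midpoint of $[x,y]$, and its projection onto $\lambda$ lies in $[x',y']$. If $B(z,w)$ met $\lambda$, the pair would not be clear. Only the bins therefore contribute to $Pf_A(\lambda)$, and \eqref{eq:incl} follows.

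By \eqref{eq:count}, Lemma~\ref{lem:energy} and \eqref{eq:Z},
\[
 \int_{Z_o}m_{A^+}^2\,d\lambda
 \lesssim w^{2k}\int_{Z_o}\bigl(|Pf_{A^+}|^2+\ell^2\bigr)d\lambda\lesssim w^k\,\#A^+.
\]
By \eqref{eq:lines} and \eqref{eq:incl}, each clear pair of the tile contributes $\gtrsim(w^2/\ell)^k$ to the left side. The tile thus has $O(\delta^{-k}\#A^+)$ clear pairs, and we sum over the tiles.

\smallskip
(iii) We group the clear pairs into strips and let the pairs of a strip share edges.

\smallskip\noindent\emph{The strips.}
Fix $\lceil2\pi/\delta\rceil$ equally spaced unit vectors. A \emph{strip} is a triple $(o,\theta,u)$, where $o$ is the centre of a tile, $\theta$ is one of these vectors, and $u\in w\Z$. It carries the coordinates
\[
 t(z)=(z-o)\cdot\theta,\qquad h(z)=(z-o)\cdot\theta'-u,
\]
where $\theta'$ is $\theta$ rotated by a right angle. Assign a clear pair $(x,y)$ to a strip by taking the tile of its midpoint, the direction closest to that of $y-x$, and the value of $u$ that minimizes $|h|$ at the midpoint. Then
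\begin{equation}\label{eq:strip}
 |h(x)|,|h(y)|\le w,\qquad -t(x),\,t(y)\in[0.48\ell,1.01\ell].
\end{equation}
A strip is \emph{active} if it receives a pair. Choose one pair for each active strip. By \eqref{eq:strip}, a line in the corresponding set $\CT(x,y,w/2)$ has direction within $O(\delta)$ of $\pm\theta$ and crosses $\{t=0\}$ at a point where $|h|\le2w$. For given $o$, each line therefore arises from $O(1)$ strips. From \eqref{eq:lines}, \eqref{eq:Z} and \eqref{eq:incl} we obtain
\begin{equation}\label{eq:active}
 \#\{\text{active strips}\}\lesssim\frac n{\ell w^3}.
\end{equation}

\smallskip\noindent\emph{The edges.}
Fix an active strip. Say that $z$ \emph{dominates} $x$ if
\[
 t(z)>t(x)\quad\text{and}\quad (h(z)-h(x))^2\le\frac{w^2}\ell\,(t(z)-t(x)).
\]
Scan the first endpoints of the assigned pairs in order of decreasing $t$, and keep a point unless it is dominated by a point already kept. Let $K$ be the set of kept points. Define $K'$ in the same way from the second endpoints, with $t$ reversed. We add all edges between $K$ and $K'$.

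For an assigned pair $(x,y)$, choose $z\in K$ that equals or dominates $x$, and likewise $z'\in K'$ for $y$. Each link of the chain $x,z,z',y$ has length at most its increment of $t$ plus $O(w^2/\ell)$. The middle link is an edge, and by \eqref{eq:strip} the other two have length at most $0.9\ell$. So the pair is served with loss $O(\delta^2)$.

\smallskip\noindent\emph{The count.}
Since $\#K\,\#K'\le(\#K)^2+(\#K')^2$, by symmetry it is enough to bound the sum of $(\#K)^2$ over the active strips. By construction, the coordinate differences of any two points of $K$ satisfy
\begin{equation}\label{eq:flat}
 |\Delta t|\le\ell\,(\Delta h/w)^2.
\end{equation}
Suppose that $M\le\#K<2M$, where $M$ exceeds a large constant. A unit ball contains $O(1)$ points of $X$, so $K$ has a subset of size $\gtrsim M$ with mutual distances at least one. Order this subset by $h$. At least half of its consecutive pairs have $|\Delta h|\lesssim w/M$, and hence $|\Delta h|\le1/2$. By \eqref{eq:flat}, the strip thus contains $\gtrsim M$ pairs whose distance $r$ and difference $\Delta h$ satisfy
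\begin{equation}\label{eq:close}
 1\le r\lesssim\ell/M^2,\qquad |\Delta h|\lesssim w/M.
\end{equation}
Conversely, a given pair at such a distance $r$ satisfies the second condition for
\[
 O\Bigl(1+\frac w{Mr\delta}\Bigr)=O\Bigl(\frac\ell{Mr}\Bigr)
\]
directions $\theta$. For each direction, \eqref{eq:strip} leaves $O(1)$ choices of $o$ and $u$. The sum of $1/r$ over all pairs of $X$ with $1\le r\lesssim\ell/M^2$ is $O(n\ell/M^2)$. So there are $O(n\ell^2/M^3)$ incidences between strips and pairs as in \eqref{eq:close}, and $O(n\ell^2/M^4)$ strips have $M\le\#K<2M$.

Let $M_0$ be a large constant times $(\ell w)^{3/4}$, and recall that $\ell w=V\ge1$. We use \eqref{eq:active} for the strips with $\#K<M_0$ and sum the last estimate over $M=M_0,2M_0,\dots$ This gives
\[
 \sum(\#K)^2\lesssim\frac{nM_0^2}{\ell w^3}+\frac{n\ell^2}{M_0^2}
 \lesssim n\,\ell^{1/2}w^{-3/2}=\frac{n\delta^{-3/2}}\ell.\qedhere
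\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\rho=N$, take the complete graph. Otherwise let $\delta=c\sqrt\eps$ with $c$ small, let $J=\lceil2\log_2(1/\delta)\rceil$, and set
\[
 \ell_i=100\kappa\,2^i\delta^{-k/d},\qquad
 \delta_i=\begin{cases}\delta\max\{2^{-i/(4k)},J^{-1/2}\}&\text{if }i\le J,\\
 \delta\,2^{-i/(4k)}&\text{if }i>J.\end{cases}
\]
Then $\ell_0\asymp\rho$, $\ell_i^d\delta_i^k\ge1$ and $\sum_i\delta_i^2\lesssim\delta^2$. Let $G$ consist of all pairs at distance less than $\ell_0$ and of the edges given by Proposition~\ref{prop:binscale} for each $(\ell_i,\delta_i)$. For $c$ small enough, Lemma~\ref{lem:scales} gives $\Gamma_G\le\eps$.

The pairs at distance less than $\ell_0$ contribute $O(n\rho^d)$ edges of total length $O(n\rho^{d+1})$. For $i>J$ we have $\ell_i\delta_i\ge2^{3i/4}\delta\ge1$, so these scales contribute nothing. If $d\ge3$, part (ii) bounds the number of remaining edges by a constant times
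\[
 n\sum_{i\le J}\delta_i^{-k}\lesssim n\delta^{-k}J^{1+k/2},
\]
which proves (b). If $d=2$, part (iii) bounds their number and their total length, respectively, by constant multiples of
\[
 n\sum_{i\le J}\frac{\delta_i^{-3/2}}{\ell_i}\lesssim\frac n\delta\sum_{i\ge0}2^{-5i/8}
 \qquad\text{and}\qquad
 n\sum_{i\le J}\delta_i^{-3/2}\lesssim n\delta^{-3/2}J^{7/4}.
\]
This proves (a).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined, up to constant factors, how far the transportation problem between grid histograms can be reduced by deleting edges. On a large grid, worst-case relative error $\eps$ requires order $\eps^{-(d-1)/2}$ edges per bin. This is achieved by a stencil that depends only on $d$ and $\eps$ and that also has optimal total length. The same exponent governs the number of edges for every regular set of bin representatives. The lower bounds concern networks without auxiliary nodes that must work for all pairs of histograms.

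We do not know whether the logarithms in Theorem~\ref{thm:upper} can be removed, nor the order of $\Len_\eps(X)$ for general regular sets when $d\ge3$. We have also made no attempt to optimize the constants, so the accuracy at which the new stencils become smaller than those of \cite{BGV} remains to be determined.

\end{document}
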